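# A Short Privacy Proof for Matrix Factorization on Sparse Crowdsourcing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crowd workers disclose information through the answers they give and through the tasks they skip. Sun, Dong, Wang, Yu and Qin proposed a matrix factorization (MF) mechanism to hide both. Their main theorem states that MF satisfies $\epsilon$-cell local differential privacy. We prove this in a few lines for every change of one answer into another, without analyzing the minimizer. The theorem is also meant to cover skipped tasks, and there we show that it is false: the privacy loss is infinite. The published statement therefore cannot be proved at full strength. One additional noise term restores the full guarantee, with the same budget and the same short argument. We also correct the accompanying error bound.

## I. Introduction

A crowdsourcing platform collects answers from many workers and combines them to estimate the true answer of each task. When the collector is untrusted, *local differential privacy* (LDP) asks each worker to randomize a report before sending it. In the MF mechanism of Sun et al. [1], a worker fits a low-dimensional profile by minimizing a randomly perturbed squared loss, and reports the answers predicted by that profile. The main theorem [1, Theorem 4] asserts that this report protects every cell of the worker's answer vector.

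A simpler proof has to deal with two challenges.

**Challenge 1: the output is defined by an optimization.** The proof in [1] works backwards from the output. It differentiates the loss, equates two stationarity conditions, solves for the difference between two noise vectors, and identifies a ratio of output densities with a ratio of noise densities. The last step needs a bijection between noise and output, together with a comparison of Jacobians.

**Challenge 2: a cell can be empty.** The problem definition in [1, Section III-B] requires skipped tasks (NULL cells) to be protected. The published proof bounds the difference between the two differing cells, which presupposes that both are numbers.

**Contributions.** First, we prove the guarantee for all changes between numerical answers by expanding a square and bounding one norm (Theorem 2). No stationarity condition, inverse map or Jacobian is needed. Second, we show that the remaining case of the published theorem is false (Theorem 1). Third, we repair the mechanism and prove the full guarantee, including NULL cells (Theorem 3). Finally, we refute and correct the error bound of [1] (Theorem 4). The four proofs are independent of one another. The idea of examining the coefficients of the loss comes from the functional mechanism of Zhang et al. [2].

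Sections II and III give the definitions and the idea of the proof. Section IV contains the counterexample, and Section V the privacy proofs. Section VI treats the error bound. Sections VII and VIII discuss related work and conclude.

## II. Background

Table I lists the notation. All vectors are columns. For a matrix or a tuple, $\|\cdot\|_1$ is the sum of the absolute values of all entries.

| Symbol | Meaning |
|---|---|
| $m,\ n,\ d$ | Number of workers, number of tasks, profile dimension |
| $\Gamma$ | Set of numerical answers |
| $a$ | One worker's answers, in $(\Gamma\cup\{\mathrm{NULL}\})^n$ |
| $S$ | Nonempty set of tasks answered in $a$ |
| $V$ | Public $d\times n$ matrix with columns $v_j$ |
| $\epsilon$ | Privacy budget, $\epsilon>0$ |
| $\lambda$ | Noise scale $\lvert\Gamma\rvert/\epsilon$ |

*Table I: Notation*

As in the proof in [1], we assume
$$\|v_j\|_1\le 1\ \text{ for all } j,\qquad |x-y|\le|\Gamma|\ \text{ for all } x,y\in\Gamma .$$
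The second condition holds for the domains $\{0,\dots,|\Gamma|-1\}$ used there. The collector chooses $V$ independently of the answers, so we regard it as fixed.

### A. Local Differential Privacy (LDP)

Two answer vectors are *neighbors* if they differ in exactly one cell.

**Definition ($\epsilon$-cell LDP [1]).** A mechanism $\mathcal M$ satisfies $\epsilon$-cell LDP if, for all neighbors $a,a'$ and all measurable sets $E$,
$$\Pr[\mathcal M(a)\in E]\le e^{\epsilon}\Pr[\mathcal M(a')\in E].\tag{1}$$

Our only privacy tool is the Laplace mechanism of Dwork et al. [3].

**Fact.** *Let $N$ have independent $\mathrm{Lap}(\lambda)$ entries, and let $F$ be a fixed measurable map, which may use independent randomness. If $\|x-x'\|_1\le|\Gamma|$, then*
$$\Pr[F(x+N)\in E]\le e^\epsilon\Pr[F(x'+N)\in E].$$

*Proof.* At a point $y$, the densities of $x+N$ and $x'+N$ have ratio $\exp\big((\|y-x'\|_1-\|y-x\|_1)/\lambda\big)\le e^\epsilon$. Integrate both densities against $\Pr[F(y)\in E]$. ∎

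### B. Truth Inference

The collector estimates the truth $\mu_j$ of task $j$ from the reports $\hat a_i$ by $\hat\mu_j=\sum_i q_i\hat a_{i,j}$. The weights $q_i$ sum to one and start at $1/m$. They are repeatedly reset in inverse proportion to the distances $\|\hat a_i-\hat\mu\|_2$. The error is $\mathrm{MAE}=\frac1n\sum_j|\hat\mu_j-\mu_j|$. These notions are used only in Section VI.

### C. Matrix Factorization

In MF [1, Section V], the worker draws $\eta\in\mathbb R^d$ with independent $\mathrm{Lap}(\lambda)$ entries and forms the loss
$$L(u)=\sum_{j\in S}(a_j-u^Tv_j)^2+2u^T\eta .$$
The report is $\mathcal M(a)=V^Tu$, where $u$ minimizes $L$. If there is no unique minimizer, we write $\mathcal M(a)=\bot$.

## III. Preliminaries

### A. Problem Definition

A pair of neighbors is a *value change* if the differing cell is numerical in both vectors. It is a *NULL change* if that cell is NULL in one of them. Primes denote quantities computed from $a'$.

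**Problem statement.** Determine for which neighbors MF satisfies (1), and obtain (1) for all neighbors with the same budget $\epsilon$.

### B. The Proof in a Nutshell

Define
$$G=\sum_{j\in S}v_jv_j^T,\qquad b=\sum_{j\in S}a_jv_j .$$
Expanding the squares gives
$$L(u)=u^TGu-2u^T(b-\eta)+\sum_{j\in S}a_j^2 .\tag{2}$$
The last term does not involve $u$, so the report is a function of $G$ and $b-\eta$ alone. Thus MF adds noise to $b$ and none to $G$. A value change moves only $b$, and the noise hides it. A NULL change also moves $G$.

## IV. Limits of the Published Guarantee

If $G$ is nonsingular, (2) has the unique minimizer
$$u=G^{-1}(b-\eta).\tag{3}$$
If $G$ is singular, then $b-\eta$ almost surely lies outside its range, so $L$ is unbounded below and the report is $\bot$. This happens whenever a worker answers fewer than $d$ tasks. It happens on every input if $\operatorname{rank}V<d$.

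Privacy fails even when both minimizers exist. Take $d=1$, $V=(1\ \ 1)$, $a=(0,\mathrm{NULL})$ and $a'=(0,0)$. The profiles are $u=-\eta$ and $u'=-\eta/2$, and each can be read from its report. For $t>|\Gamma|$,
$$\frac{\Pr[|u|>t]}{\Pr[|u'|>t]}=\frac{e^{-t/\lambda}}{e^{-2t/\lambda}}=e^{t/\lambda}>e^\epsilon .$$
With $|\Gamma|=10$, $\epsilon=1$ and $t=20$, the probabilities are about $0.135$ and $0.018$. The next theorem shows that no choice of $V$ of rank $d$ avoids the failure.

**Theorem 1.** *Let $a'$ be obtained from $a$ by answering a skipped task $k$. Suppose that $v_k\ne0$ and $G'$ is nonsingular. Then (1) fails for MF on this pair, even if $e^\epsilon$ is replaced by any finite constant. In particular, MF violates $\epsilon$-cell LDP whenever $n\ge2$ and $\operatorname{rank}V=d$.*

*Proof.* If $G$ is singular, take $E=\{\bot\}$. Otherwise, by (3), the profile has density
$$p(u)=(2\lambda)^{-d}\det(G)\exp(-\|Gu-b\|_1/\lambda),$$
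and similarly for $p'$. Since $G'=G+v_kv_k^T$,
$$\det G'=(1+v_k^TG^{-1}v_k)\det G>\det G .$$
Hence $\{x:\|Gx\|_1\le1\}$ has larger volume than $\{x:\|G'x\|_1\le1\}$, and some $x$ satisfies $\|Gx\|_1<\|G'x\|_1$. As $t\to\infty$,
$$\log\frac{p(tx)}{p'(tx)}=\frac t\lambda\big(\|G'x\|_1-\|Gx\|_1\big)+O(1)\longrightarrow\infty .$$
The densities are continuous, so small balls around $tx$ have arbitrarily large probability ratios. These are events about the report, because $V$ has rank $d$ and so $V^Tu$ determines $u$.

For the last assertion, let $a'$ answer every task, and choose any $k$ with $v_k\neq0$. ∎

Equation (3) also locates the gap in [1]. Under a NULL change, the noise vectors that produce the same profile $u$ differ by $(a'_k-u^Tv_k)v_k$. This is unbounded in $u$, whereas the published proof needs its norm to be at most $|\Gamma|$.

## V. Privacy of Matrix Factorization (MF) Perturbation

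### A. Value Changes

We first treat the unmodified mechanism. There is no assumption on the rank of $V$ or on the number of answered tasks.

**Theorem 2.** *MF satisfies (1) for every value change.*

*Proof.* Let $k$ be the differing cell. Both vectors answer the same tasks, so $G=G'$. By (2), the two reports are therefore the same function of $b-\eta$ and of $b'-\eta$, respectively. Moreover,
$$\|b-b'\|_1=|a_k-a'_k|\,\|v_k\|_1\le|\Gamma| .$$
Apply the Fact with $N=-\eta$. ∎

The same proof covers the gradient descent implementation in [1, Algorithm 2], since the gradient of (2) also depends on the input and noise only through $G$ and $b-\eta$. If the starting point and learning rate are independent of the answers and noise, the descent may be stopped after any fixed number of steps, and all its iterates may be published.

Theorem 2 also settles the reading of [1] in which each NULL is stored as a fixed public value in $\Gamma$ and the loss runs over all $n$ tasks. Neighbors then become identical vectors or value changes, so $\epsilon$-cell LDP holds in full. That variant, however, fits answers the worker never gave.

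### B. All Changes

We can protect NULL cells while still fitting only the answered tasks. By (2), it suffices to add noise to $G$ as well.

Put $\kappa=|\Gamma|-\max_{x\in\Gamma}|x|$. For $\Gamma=\{0,\dots,|\Gamma|-1\}$ this is simply $\kappa=1$. For any other domain, a public shift of the origin to the midpoint of $\Gamma$ ensures $\kappa>0$. Fix a public nonempty compact set $U\subset\mathbb R^d$, such as a large ball.

> **Algorithm 1: The mechanism MF⁺**
>
> 1. Draw $\eta\in\mathbb R^d$ and $H\in\mathbb R^{d\times d}$ with independent $\mathrm{Lap}(\lambda)$ entries.
> 2. Let $u$ minimize $L(u)+\kappa^{-1}u^THu$ over $U$, breaking ties lexicographically.
> 3. Return $V^Tu$.

By compactness, MF⁺ has an output on every input, however sparse.

**Theorem 3.** *MF⁺ satisfies $\epsilon$-cell LDP.*

*Proof.* By (2), the report is a fixed function of $(\kappa G,\,b)+(H,-\eta)$. A value change in cell $k$ moves $(\kappa G,b)$ by $(0,(a'_k-a_k)v_k)$, whose norm is at most $|\Gamma|$. Inserting or deleting an answer $x$ in cell $k$ moves it by $\pm(\kappa v_kv_k^T,\,xv_k)$, whose norm is
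$$\kappa\|v_k\|_1^2+|x|\,\|v_k\|_1\le\kappa+|x|\le|\Gamma| .$$
Apply the Fact with $N=(H,-\eta)$. ∎

The budget is not split between $H$ and $\eta$, so $\eta$ keeps exactly the distribution prescribed in [1].

## VI. Error of Truth Inference

For the original mechanism, [1, Theorem 5] states that
$$\mathbb E[\mathrm{MAE}]\le\tilde q\,m\left(\sqrt{\frac2\pi}+\frac{d|\Gamma|}{n\epsilon}\right),\tag{4}$$
where $\tilde q$ is the largest weight. This is false in general. Part (a) below refutes it, and part (b) gives a valid replacement. We write $G_i$ and $\eta_i$ for the matrix and noise of worker $i$, and put $w_{ij}=G_i^{-1}v_j$.

**Theorem 4.** *Let the workers run MF with independent noise.*

*(a) Let $m=2$, and let each worker answer a uniformly random set of $sn$ tasks. Suppose that any $sn$ columns of $V$ span $\mathbb R^d$, so that MF always has an output. With $\rho=\max_j\|v_j\|_1\le1$,*
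$$\mathbb E[\mathrm{MAE}]\ge\frac{d|\Gamma|}{2\rho\,sn\epsilon}.$$

*(b) Fix the answered sets, with every $G_i$ nonsingular. Suppose that $\mu$ lies in the range of $V^T$, that worker $i$ answers with independent $\mathcal N(0,\sigma_i^2)$ errors, and that all weights are at most a constant $\tilde q$. Then*
$$\mathbb E[\mathrm{MAE}]\le\frac{\tilde q}{n}\sum_{i,j}\left(\sigma_i\sqrt{\tfrac2\pi\,v_j^Tw_{ij}}+\lambda\|w_{ij}\|_1\right).$$

*Proof.* (a) Two reports are equally far from their average, so both weights stay at $1/2$. Fix $j$. Condition on the answers and on all the noise except one coordinate of $\eta_1$ at which $w_{1j}$ is largest in absolute value. By (3), $\hat\mu_j-\mu_j=c+X$, where $c$ is constant, $X$ is symmetric, and $\mathbb E|X|=\lambda\|w_{1j}\|_\infty/2$. Since $|c+X|+|c-X|\ge2|X|$,
$$\mathbb E|c+X|\ge\frac\lambda2\|w_{1j}\|_\infty\ge\frac{\lambda}{2\rho}\,v_j^TG_1^{-1}v_j .$$
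Let $P=VV^T$ and $B=P^{-1/2}G_1P^{-1/2}$. Then $\sum_jv_j^TG_1^{-1}v_j=\operatorname{tr}B^{-1}$. Each task is answered with probability $s$, so $\mathbb E B=sI$. Applying $1/x\ge2/s-x/s^2$ to the positive eigenvalues of $B$ gives $\mathbb E\operatorname{tr}B^{-1}\ge d/s$. Averaging the displayed inequality over $j$ and taking expectations proves (a).

(b) We have $|\hat\mu_j-\mu_j|\le\tilde q\sum_i|\hat a_{i,j}-\mu_j|$. Let $e_{il}$ be the errors of worker $i$ on the answered set $S_i$. Since $\mu$ is in the range of $V^T$, (3) gives
$$\hat a_{i,j}-\mu_j=w_{ij}^T\sum_{l\in S_i}e_{il}v_l-w_{ij}^T\eta_i .$$
The first term is a centered normal variable with variance $\sigma_i^2w_{ij}^TG_iw_{ij}=\sigma_i^2v_j^Tw_{ij}$. The second has mean absolute value at most $\lambda\|w_{ij}\|_1$. Summing proves (b). ∎

Take the parameters $n=1000$, $d=100$, $|\Gamma|=10$ and $\epsilon=1$ from [1]. For two workers, (4) is about $1.8$, while part (a) gives at least $5$ when $s=0.1$. Scaling $V$ down violates (4) even when $s=1$.

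For an instance of (b), let the columns of $V$ be standard basis vectors, let each worker answer $sn/d\ge1$ tasks for each basis vector, and let $\sigma_i\le1$. Then $G_i=(sn/d)I$, and (b) yields (4) with $sn$ in place of $n$.

## VII. Related Work

The closest antecedent of our privacy proofs is the functional mechanism of Zhang et al. [2]. It adds Laplace noise to the polynomial coefficients of an objective and treats the optimization as post-processing. For least squares this is also known as sufficient statistics perturbation; see Wang [4]. Patrini et al. [5] discuss how, for many losses, the labels enter through a single statistic, and relate this to privacy. Theorem 2 recognizes MF as a mechanism of this kind when the answered set is fixed. MF⁺ is a functional mechanism calibrated to cell neighbors. We claim no novelty for the technique.

Chaudhuri et al. [6] analyze objective perturbation for regularized convex losses by recovering the noise from the minimizer and bounding a Jacobian ratio. Hua et al. [7] apply objective perturbation to matrix factorization. The proof in [1] belongs to this line of work. The analysis in [6] assumes a bounded loss derivative, which the squared loss lacks. Redberg et al. [8] identify other gaps in earlier proofs for objective perturbation. We know of no earlier correction to [1].

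Two recent papers handle more general losses under approximate differential privacy. Cortild and Cartis [9] add random linear and quadratic terms. Their proof begins by treating a noisy gradient at a public point as released, which is the role $b-\eta$ plays here. Watkins and Arora [10] prove privacy of finite gradient descent runs by showing that the map from noise to iterate is a diffeomorphism on suitable domains. For MF, identity (2) makes such an analysis unnecessary.

## VIII. Conclusion

The MF report depends on a worker's data only through $G$ and $b-\eta$. This gives a short proof that MF protects answer values. It also explains why MF does not protect skipped tasks, and why adding noise to $G$ yields full $\epsilon$-cell LDP.

We have proved only privacy for MF⁺. Its accuracy on sparse data, and the best choices of $V$ and $U$, remain to be studied.
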